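# Robust tensor decomposition when almost every tube is an outlier: Recovery below the $n^{-1/2}$ barrier and a staircase of efficient rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor decomposition (RTD) seeks a low-tubal-rank tensor in data spoiled by noise and outliers. The known error bounds treat element-wise and tube-wise outliers alike. This paper shows that under heavy corruption they differ fundamentally. Let an $n\times n\times d$ tensor have tubal rank $r$ and bounded entries, and let all but a random fraction $q$ of the noisy data be overwritten by independent centered outliers. For element-wise outliers, no estimator is consistent once $q\ll\sqrt{r/n}$. For tube-wise outliers and each fixed integer $\ell\ge2$, we give a polynomial-time estimator with mean squared error $\tilde O(r^{1-1/\ell}d^{-1/(2\ell)})$. It needs no incoherence, and it works once $q$ exceeds $n^{-1+1/(2\ell)}$ by a factor polynomial in $d$ and $\log n$. For $q$ below $n^{-1+1/(2\ell-2)}$, we prove a matching lower bound for all estimators of low coordinate degree. We also determine the minimax rate, which is $\tilde\Theta(1/d)$ in this regime.

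**Keywords:** Tensor recovery; Tensor SVD; Tube-wise outliers; Estimation error; Statistical–computational gap

## 1. Introduction

Multi-way measurements often contain both small noise and gross errors. RTD models them as

$$\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E,\tag{1}$$

with a low-rank signal $\mathcal L^*$, outliers $\mathcal S^*$ and noise $\mathcal E$. When a pixel or a sensor fails, all of its channels fail together, so the outliers occupy whole tubes.

Within the framework of the tensor singular value decomposition (t-SVD), Zhang et al. [1] proposed a convex model for tube-wise outliers, and Lu et al. [2] proved exact recovery for element-wise outliers under incoherence. Building on the matrix theory of [3], Wang, Jin and Tang [4] allowed noise of variance $\sigma^2$ and replaced incoherence by a bound $\alpha$ on the entries. For an outlier fraction $\varrho_s$, their mean squared error is of order

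$$\sigma^2r/n+(\sigma\vee\alpha)^2\varrho_s.\tag{2}$$

Up to a logarithm, this bound is the same for element-wise, tube-wise and slice-wise outliers, and it does not depend on the tube length $d$.

Bound (2) leaves two questions open. How much corruption can be tolerated? Does the third mode allow anything that is impossible for matrices? For matrices with randomly placed, sign-symmetric errors, convex programs succeed with a clean fraction $q$ as small as about $\sqrt{r/n}$ [5,6]. In the presence of noise, d'Orsi et al. [6] showed that no estimator can go lower. Every single Fourier slice of (1) faces this barrier. With tube-wise outliers, however, all slices share one outlier support. We determine what this sharing is worth. The contributions are as follows.

- An estimator combining a cycle test with a convex program is proposed. It passes the $n^{-1/2}$ barrier by a polynomial factor for every bounded low-tubal-rank tensor (Theorem 1). For bounded rank and any fixed $\epsilon>0$, it is consistent with $n^{1+\epsilon}$ clean tubes out of $n^2$ and polylogarithmic $d$.
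- On the statistical side, the cycle test locates all outliers exactly for the random signals simulated in [4] (Theorem 2). The minimax rate is found up to one logarithm (Theorem 3).
- On the computational side, the rate of Theorem 1 is matched, in both $r$ and $d$, by a lower bound for estimators of low coordinate degree (Theorem 4).

**Table 1.** Mean squared errors up to logarithms, when $r^{2\ell-2}\le d$ and $d$ is at most a small power of $n$ (Corollary 1). The last column is a polynomial-time upper bound and a low-degree lower bound.

| Clean fraction | Element-wise, minimax | Tube-wise, minimax | Tube-wise, efficient |
|---|---|---|---|
| $n^{-3/4}\ll q\ll n^{-1/2}$ | $1$ | $1/d$ | $r^{1/2}d^{-1/4}$ |
| $n^{-5/6}\ll q\ll n^{-3/4}$ | $1$ | $1/d$ | $r^{2/3}d^{-1/6}$ |
| $n^{-1+\frac1{2\ell}}\ll q\ll n^{-1+\frac1{2\ell-2}}$ | $1$ | $1/d$ | $r^{1-1/\ell}d^{-1/(2\ell)}$ |

Several ingredients have precedents. The benefit of a shared error support is classical for interleaved codes [7]. Testing edges by cycles is standard in group synchronization [8], including with long cycles [9]. There, every noiseless clean cycle satisfies an exact identity. Our signals satisfy no such identity, and most of their cycles may be uninformative. Low coordinate degree functions are due to Hopkins [10], and Kunisky [11] analyzed them for detection, including synchronization over a fixed finite group with random outliers. Our lower bound concerns estimation. It uses the idea of Schramm and Wein [12] and Sohn and Wein [13] of expanding in the hidden independent variables. The additional step is to treat edges on short cycles separately from all others.

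Section 2 fixes the notation and Section 3 defines the model and the estimator. Sections 4 and 5 give the statistical and computational results, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

Tensors are real and, unless stated otherwise, of size $n\times n\times d$. A pair $e=(i,j)\in[n]^2$ is viewed as an *edge* of the complete bipartite graph on rows and columns. The tube $\mathcal T(i,j,:)$ is written $\mathcal T_e$. For an edge set $F$, the tensor $\mathcal T_F$ agrees with $\mathcal T$ on $F$ and vanishes elsewhere.

An integer $\ell\ge2$ is fixed throughout. The positive constants $C,c$ depend only on $\ell$ and may change between lines. We assume that $n$ is large in terms of $\ell$ and that $1\le r\le n$. We put $\Lambda=\log(nd)$. A random vector $z$ is *$\beta$-sub-Gaussian* if $\mathbb E e^{\langle w,z\rangle}\le e^{\beta^2\|w\|_2^2/2}$ for all $w$.

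### 2.2. Tensor singular value decomposition

Let $\tilde{\mathcal T}$ be the unitary discrete Fourier transform of $\mathcal T$ along the third mode. Its frontal slices are $\tilde T_0,\dots,\tilde T_{d-1}$, and $\overline T$ is the block-diagonal matrix formed from them.

**Definition 1** (Tubal rank and norms [2,14])**.** The tubal rank is $r_t(\mathcal T)=\max_k\operatorname{rank}\tilde T_k$. The norms $\|\mathcal T\|_\star$, $\|\mathcal T\|_{\rm sp}$ and $\|\mathcal T\|_{S_p}$ are the nuclear, spectral and Schatten-$p$ norms of $\overline T$.

With this scaling, $\mathcal T\mapsto\overline T$ preserves inner products, and $\|\cdot\|_\star$ is $\sqrt d$ times the tubal nuclear norm of [4].

**Definition 2** (Cycle statistic)**.** A *walk* is a tuple $\omega=(i_1,j_1,\dots,i_\ell,j_\ell)\in[n]^{2\ell}$. Its edges are $\omega_{2t-1}=(i_t,j_t)$ and $\omega_{2t}=(i_{t+1},j_t)$, where $i_{\ell+1}=i_1$. It is a *$2\ell$-cycle* if the $i_t$ are distinct and the $j_t$ are distinct. Put

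$$\Gamma_\omega(\mathcal T)=\frac1d\sum_{k=0}^{d-1}\prod_{t=1}^\ell\tilde T_k(\omega_{2t-1})\,\overline{\tilde T_k(\omega_{2t})}.$$

This number is real by conjugate symmetry. Expanding the trace of $(\overline T\,\overline T^H)^\ell$ gives

$$d\sum_\omega\Gamma_\omega(\mathcal T)=\|\mathcal T\|_{S_{2\ell}}^{2\ell}.\tag{3}$$

### 2.3. Probabilistic tools

Besides textbook tail bounds, symmetrization and Fano's inequality [15,16], we use the following facts.

- **(F1)** If $\mathcal Z$ has independent tubes $\mathcal N(0,v_eI_d)$ and all row and column sums of $(v_e)$ are at most $\rho$, then $\mathbb E\|\mathcal Z\|_{\rm sp}\le\sqrt{2\rho\log(2nd)}$. This is [17, Theorem 4.1.1] applied to $\overline Z$.
- **(F2)** (Bernstein.) A sum of independent $[0,a]$-valued variables with total mean $\mu$ exceeds $2\mu+2at$ with probability at most $e^{-t}$.
- **(F3)** (Sudakov–Fernique [15].) Of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.
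- **(F4)** (Janson [18, Theorem 2.18].) Let $I_a$ indicate that a binomial random set contains a given set $Q_a$, and let $\mu=\sum_a\mathbb EI_a$. Then $\mathbb P[\sum_aI_a=0]\le\exp\big(-\mu^2/\sum_{Q_a\cap Q_b\ne\emptyset}\mathbb EI_aI_b\big)$.

## 3. The problem formulation

### 3.1. The observation model

Each edge belongs to the unknown *clean set* $\Omega$ independently with probability $q$. We observe

$$\mathcal Y_e=\begin{cases}\mathcal L^*_e+\mathcal E_e,&e\in\Omega,\\ \mathcal O_e,&e\notin\Omega.\end{cases}\tag{4}$$

Here $\mathcal E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, and $\Omega,\mathcal E,\mathcal O$ are independent. This is (1) with $\mathcal S^*$ supported on the tubes outside $\Omega$.

**Assumption 1.** $\mathcal L^*\in\mathbb A:=\{\mathcal L: r_t(\mathcal L)\le r,\ \|\mathcal L\|_\infty\le\alpha\}$.

**Assumption 2.** The tubes $\mathcal O_e$ are independent and $\beta$-sub-Gaussian, where $\beta\ge\alpha\vee\sigma$. Their laws are unknown and may depend on $e$ and $\mathcal L^*$.

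The parameters $r,\alpha,\sigma,\beta$ are known. The error of an estimator is $\operatorname{MSE}(\hat{\mathcal L})=\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2/(n^2d)$.

**Remark 1.**

(I) Assumption 1 is the signal assumption of [4]. Some restriction on the outliers is unavoidable when $q\le1/2$, because arbitrary outliers could display a second signal on an equally large random set.

(II) Outliers with independent symmetric entries of *arbitrary size* are also covered. Set to zero every observed tube having an entry larger than $\beta=\alpha+C\sigma\sqrt\Lambda$ in modulus. With probability at least $1-1/(nd)$ no clean tube is affected. Conditioning on magnitudes shows that the modified outliers are $\beta$-sub-Gaussian.

### 3.2. The proposed estimator

For a sufficiently large constant $C_0=C_0(\ell)$, set

$$b=C_0\beta\sqrt\Lambda,\qquad\zeta=(3b)^{2\ell}/\sqrt d,\qquad\lambda=n(\zeta/r)^{1/(2\ell)}.$$

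A tube is *flat* if all its Fourier coefficients have modulus at most $3b$.

**Algorithm 1.**

1. Let $\hat\Omega$ consist of the edges $e$ such that either $\|\tilde{\mathcal Y}_e\|_\infty>b$, or $e$ lies on a $2\ell$-cycle $\omega$ of flat tubes of $\mathcal Y$ with $\Gamma_\omega(\mathcal Y)>\zeta$.
2. Return the solution $\hat{\mathcal L}$ of the following problem, or $0$ if it is infeasible:

$$\begin{aligned}\min_{\mathcal L}\ &\tfrac12\|\mathcal L\|_F^2+\lambda\|\mathcal L\|_\star\\ \text{s.t. }&\|\mathcal L\|_\infty\le\alpha,\quad\|\mathcal L\|_\star\le\alpha nd\sqrt r,\quad\|\mathcal Y_e-\mathcal L_e\|_2^2\le\sigma^2d+b^2\sqrt d\quad(e\in\hat\Omega).\end{aligned}\tag{5}$$

The set $\hat\Omega$ may be a tiny and strongly biased part of $\Omega$. The data enter (5) through constraints so that heavily represented regions cannot outweigh the others. The objective shrinks the estimate where no tube is accepted.

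## 4. Statistical performance: Error bounds below the matrix barrier

### 4.1. Upper bounds on the estimation error

Write $\Delta=\hat{\mathcal L}-\mathcal L^*$. We split the edges into a set $H$ that the cycle test can reach and a set $M$ on which the signal is spectrally small.

#### 4.1.1. Deterministic bounds

An edge $e$ is *spiky* if $\|\tilde{\mathcal L}^*_e\|_\infty>2b$. A walk $\omega$ is *good* if $\omega_1$ is spiky, or if $\omega$ is a $2\ell$-cycle without spiky edges and $\Gamma_\omega(\mathcal L^*)>(2\ell+1)\zeta$. Let $H$ be the set of edges $e$ for which at least a fraction $d^{-1/2}$ of the walks with $\omega_1=e$ are good. Let $M$ be its complement. Neither set is random.

**Lemma 1.** *If $d\le n^2$, then $\|\mathcal L^*_M\|_{S_{2\ell}}^{2\ell}\le Cdn^{2\ell}\zeta$.*

*Proof.* No edge of $M$ is spiky, so every walk inside $M$ has $|\Gamma_\omega(\mathcal L^*)|\le(2b)^{2\ell}\le\zeta\sqrt d$. At most $n^{2\ell}/\sqrt d$ of these walks are good. At most $\ell^2n^{2\ell-1}\le\ell^2n^{2\ell}/\sqrt d$ of them are not cycles. The rest have $\Gamma_\omega(\mathcal L^*)\le(2\ell+1)\zeta$. Now apply (3). ∎

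**Lemma 2.** *If $\mathcal L^*\in\mathbb A$ is feasible for (5), then*

$$\|\Delta\|_F^2\le64\lambda^2rd+8\lambda^{2-2\ell}\|\mathcal L^*_M\|_{S_{2\ell}}^{2\ell}+4\|\mathcal L^*\|_F\|\Delta_H\|_F.$$

*Proof.* Comparing objective values gives

$$\tfrac12\|\Delta\|_F^2\le-\langle\mathcal L^*_M,\Delta\rangle-\langle\mathcal L^*,\Delta_H\rangle+\lambda(\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star).$$

As in [3,4], write $\overline\Delta=\Delta'+\Delta''$, where $\Delta''$ is the projection of $\overline\Delta$ off the row and column spaces of $\overline{L^*}$. Then $\|\Delta'\|_*\le\sqrt{2rd}\,\|\Delta\|_F$ and $\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star\le\|\Delta'\|_*-\|\Delta''\|_*$.

Split $\overline{L^*_M}=N_1+N_2$, where $N_2$ carries the singular values above $\lambda$. Then $|\langle N_1,\overline\Delta\rangle|\le\lambda(\|\Delta'\|_*+\|\Delta''\|_*)$ and $\|N_2\|_F^2\le\lambda^{2-2\ell}\|\mathcal L^*_M\|_{S_{2\ell}}^{2\ell}$. Hence

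$$\tfrac12\|\Delta\|_F^2\le\big(2\lambda\sqrt{2rd}+\|N_2\|_F\big)\|\Delta\|_F+\|\mathcal L^*\|_F\|\Delta_H\|_F,$$

and $xy\le x^2+y^2/4$ finishes the proof. ∎

#### 4.1.2. Non-asymptotic bounds

Define

$$D=\min\{nq,\ (nq)^{2\ell}/n\},\qquad\varepsilon=\Lambda^{2\ell}rd^2/D.$$

The next two lemmas are proved in Appendix A.

**Lemma 3.** *For any fixed $\mathcal L^*$, under Assumption 2, there is an event $\mathfrak G$ of probability at least $1-1/(nd)$ on which:*

(I) *$\hat\Omega\subset\Omega$;*

(II) *$\big|\|\mathcal E_e\|_2^2-\sigma^2d\big|\le b^2\sqrt d$ for all $e$;*

(III) *$\omega_1\in\hat\Omega$ for every good walk $\omega$ whose edges all lie in $\Omega$.*

**Lemma 4.** *Under Assumptions 1 and 2, if $\varepsilon\le1$, then*

$$\frac{\mathbb E\big[\mathbf 1_{\mathfrak G}\|\Delta_H\|_F^2\big]}{n^2d}\le C\beta^2\Big(\sqrt\varepsilon+\frac\Lambda{\sqrt d}\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

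$$\operatorname{MSE}(\hat{\mathcal L})\le C\beta^2\Big(\Lambda\,r^{1-1/\ell}d^{-1/(2\ell)}+\varepsilon^{1/4}\Big).\tag{6}$$

*The second term can be dropped if $nq\ge\Lambda^{2\ell}d^3$ and $nq\ge\Lambda(nd^3)^{1/(2\ell)}$.*

*Proof.* The error per entry never exceeds $4\alpha^2$. So we may assume $\varepsilon\le1$, which gives $d\le n$, and we may discard the complement of $\mathfrak G$.

We have $\|\mathcal L^*\|_F\le\alpha n\sqrt d$ and $\|\mathcal L^*\|_\star\le\sqrt{rd}\,\|\mathcal L^*\|_F$. Together with Lemma 3(I) and (II), this shows that $\mathcal L^*$ is feasible on $\mathfrak G$. By Lemma 1 and the choice of $\lambda$, the first two terms in Lemma 2 are at most

$$C\lambda^2rd=9Cn^2d\,b^2r^{1-1/\ell}d^{-1/(2\ell)}.$$

By Lemma 4 and Jensen's inequality, the third term contributes at most $C\beta^2(\varepsilon^{1/4}+\Lambda^{1/2}d^{-1/4})$ to the MSE. Since $\ell\ge2$, this proves (6). The last conditions give $\varepsilon^{1/4}\le(r/d)^{1/4}\le r^{1-1/\ell}d^{-1/(2\ell)}$. ∎

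For random signals, Step 1 alone finds every outlier, and no upper limit on $d$ is needed. Below, $*$ is the t-product, which multiplies corresponding Fourier slices (with a factor $\sqrt d$ in our scaling).

**Theorem 2.** *Let $\mathcal L^*=\mathcal P*\mathcal Q/\sqrt{rd}$, where $\mathcal P\in\mathbb R^{n\times r\times d}$ and $\mathcal Q\in\mathbb R^{r\times n\times d}$ have i.i.d. standard Gaussian entries and are independent of $\Omega,\mathcal E,\mathcal O$. Let $\sigma\le1$ and let the outlier tubes be independent and $1$-sub-Gaussian. Suppose that*

$$d\ge Cr^{2\ell-2}\Lambda^{4\ell+1},\qquad nq\ge C(n\log n)^{1/(2\ell-1)}.$$

*Then Step 1, run with $\beta=\sqrt\Lambda$, returns $\hat\Omega=\Omega$ with probability at least $1-C/n$.*

The proof is in Appendix A. What remains after this step is ordinary completion from randomly sampled tubes, which is studied in [14].

### 4.2. Minimax bounds

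From here on, normalize $\alpha=\sigma=1$ and $\beta=2$. Let $\mathsf M_{\rm tube}$ be the minimax MSE in model (4) under Assumptions 1 and 2. Let $\mathsf M_{\rm elem}$ be the minimax MSE over $\mathbb A$ when each *entry* is independently kept with probability $q$ and otherwise overwritten by an independent $\mathcal N(0,1)$ variable.

**Theorem 3.** *Let $1/n\le q\le1/2$.*

(I) *It holds that $\mathsf M_{\rm tube}\le C\Lambda\big(\frac1d+\frac{rd}{nq}\big)$.*

(II) *If $nq^2\le crd$, then $\mathsf M_{\rm tube}\ge c\min\big\{1,\frac1d+\frac{rd}{nq}\big\}$.*

(III) *If $nq^2\le cr$, then $\mathsf M_{\rm elem}\ge c$ for every $d$.*

The proof is in Appendix B. The estimator behind (I) takes exponential time.

**Remark 2** (Difference from the bound in [4])**.** When most tubes are corrupted, bound (2) is no better than the error of the zero estimator. By (III), this is unavoidable for element-wise outliers with $q\ll\sqrt{r/n}$. The gain in Theorem 1 therefore comes from the tube structure. By (II), some upper limit on $d$ in terms of $nq$ is necessary under Assumption 1 alone.

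## 5. Computational performance

### 5.1. Complexity of the estimator

Step 1 costs $O(n^2d\log d+n^{2\ell}d)$ operations. Problem (5) can be written as a semidefinite program of polynomial size. The analysis uses only the constraints and a comparison with the objective value of $\mathcal L^*$, so inverse-polynomial accuracy suffices. Algorithm 1 thus runs in polynomial time for fixed $\ell$.

### 5.2. A matching low-degree lower bound

The rate in Theorem 1 is slower than the minimax rate. One may ask whether a better efficient method exists.

**Definition 3** (Coordinate degree [10,11], with tubes as coordinates)**.** A function of $\mathcal Y$ has *tube degree at most $K$* if it is a sum of bounded measurable functions that each depend on at most $K$ tubes, or an $L^2$ limit of such sums.

This class contains all polynomials of degree $K$ in the entries. It also permits unlimited computation on every set of $K$ tubes, and in particular every possible test on cycles of length at most $K$.

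**Theorem 4.** *Let $K\ge\Lambda$ be an integer and suppose that $nq\le n^{1/(2\ell-2)}/(80K^4)$. There are a random signal with $\mathbb P[\mathcal L^*\in\mathbb A]\ge1-1/(nd)$ and an outlier law satisfying Assumption 2 with the following property. Every estimator whose entries have tube degree at most $K$ satisfies, on average over the signal,*

$$\operatorname{MSE}(\hat{\mathcal L})\ge\frac{\min\{1,\ r^{1-1/\ell}d^{-1/(2\ell)}\}}{256K^4}.$$

The proof is in Appendix C. Substituting into Theorems 1, 3 and 4 gives the staircase of Table 1.

**Corollary 1.** *Fix $\gamma\in\big(\frac1{2\ell},\frac1{2\ell-2}\big)$ and let $q=n^{\gamma-1}$. Suppose that $r^{2\ell-2}\le d\le n^{\min\{\gamma,\,2\ell\gamma-1\}/4}$. As $n\to\infty$, the following hold up to polylogarithmic factors.*

(I) *$\mathsf M_{\rm elem}\asymp1$ and $\mathsf M_{\rm tube}\asymp1/d$.*

(II) *The error $r^{1-1/\ell}d^{-1/(2\ell)}$ is attained in polynomial time, uniformly over $\mathbb A$.*

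(III) *On the signals of Theorem 4, no estimator of polylogarithmic tube degree has smaller error.*

**Remark 3** (Scope of the lower bound)**.** Theorem 4 is unconditional, but it concerns a restricted class of estimators. Such bounds are the usual evidence of average-case hardness; see [19] for a discussion and for known exceptions. They do not rule out all polynomial-time algorithms, and we do not claim that Step 2 of Algorithm 1 has low tube degree.

## 6. Conclusion

Tube-wise outliers are far easier to remove than element-wise outliers. With only a bound on the entries of the signal, a polynomial-time estimator works with polynomially fewer clean observations than any estimator can in the element-wise or matrix model. Its error exponent changes at the clean fractions $n^{-3/4},n^{-5/6},n^{-7/8},\dots$, and each step is matched by a low-degree lower bound.

The results are theoretical, and the cycle search is expensive. A faster search remains to be found. The best efficient rate is also open at the transition points, and when $d$ is a large power of $n$.

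## Appendix A. Proofs for Section 4.1

### A.1. Proof of Lemma 3

Sub-Gaussian and chi-square tail bounds show that, with probability at least $1-1/(2nd)$, statement (II) holds and

$$\|\tilde{\mathcal O}_e\|_\infty\le b,\qquad\|\tilde{\mathcal E}_e\|_\infty\le b\qquad\text{for all }e.\tag{7}$$

Fix a $2\ell$-cycle and one of its edges. If the other $2\ell-1$ tubes are fixed and flat, then $\Gamma_\omega$ is a linear function $\langle w,y\rangle$ of the remaining tube $y$. By Parseval's identity, $\|w\|_2\le(3b)^{2\ell-1}/\sqrt d=\zeta/(3b)$. For $\beta$-sub-Gaussian $y$, it follows that

$$\mathbb P[|\langle w,y\rangle|>\zeta]\le2(nd)^{-9C_0^2/2}.\tag{8}$$

For large $C_0$, this allows a union bound over all cycles and their edges.

First condition on $\Omega$ and apply (8) with $y$ an outlier. No flat cycle containing an outlier passes the test, and with (7) this gives (I).

Next take a cycle without spiky edges, and replace the tubes of $\mathcal L^*$ by those of $\mathcal L^*+\mathcal E$ one at a time. By (7), all tubes involved are flat. Applying (8) with $y=\mathcal E_e$ at each step gives $|\Gamma_\omega(\mathcal L^*+\mathcal E)-\Gamma_\omega(\mathcal L^*)|\le2\ell\zeta$. So such a cycle passes the test if it is good and clean. A clean spiky edge has $\|\tilde{\mathcal Y}_e\|_\infty>b$ by (7). This proves (III). ∎

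### A.2. Proof of Lemma 4

Rescale so that $\beta=1$. The error lies in

$$\mathbb D=\{\Delta:\|\Delta\|_\infty\le2,\ \|\Delta\|_\star\le2nd\sqrt r\}.$$

Put $p=q/(2\ell)$. We may couple $\Omega$ with independent Bernoulli($p$) edge sets $\Omega_1,\dots,\Omega_{2\ell}\subset\Omega$, called *layers*, that are independent of $\mathcal E$ and $\mathcal O$. Let $\delta^u$ be the indicator of $\Omega_u$.

*Step 1: weights.* If $\omega$ is good and $\omega_1\in H$, let $w(\omega)$ be the reciprocal of the fraction of good walks among those with the same first edge. Otherwise let $w(\omega)=0$. Then $0\le w\le\sqrt d$. Define

$$\pi_t(e)=n^{-2\ell}\sum_{\omega:\,\omega_1=e}w(\omega)\prod_{u\ge t}\frac{\delta^u_{\omega_u}}p,\qquad a_t(g,e)=n^{-2\ell}\sum_{\omega:\,\omega_1=e,\ \omega_t=g}w(\omega)\prod_{u>t}\frac{\delta^u_{\omega_u}}p.$$

For $1\le t\le2\ell$ we have $\pi_{t+1}(e)=\sum_ga_t(g,e)$ and $\pi_t(e)=\sum_g\delta^t_ga_t(g,e)/p$. Moreover $\pi_{2\ell+1}=n^{-2}\mathbf 1_H$. On $\mathfrak G$, the weight $\pi_1$ is supported on $\hat\Omega$.

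*Step 2: the weights are spread out.* Let $\kappa_t=\max_g\sum_ea_t(g,e)/p$, and let $\rho_t$ be the largest row or column sum of $\pi_t$. We claim that, with probability at least $1-n^{-2\ell-2}$,

$$\kappa_t\le\frac{C\Lambda^{2\ell-2}\sqrt d}{nD},\qquad\rho_t\le\frac{C\sqrt d}n\qquad(1\le t\le2\ell).\tag{9}$$

Since $nq\ge D\ge\Lambda^{2\ell}$, Chernoff's bound lets us assume that all degrees in all layers are at most $2np$.

Let $t\ge2$. At most $(2np)^{2\ell-t}n^{t-2}$ walks have a given edge $\omega_t$ and satisfy $\omega_u\in\Omega_u$ for all $u>t$. Hence $\kappa_t\le C\sqrt d/(n^2p)$. To bound $\rho_t$, fix one end of $\omega_1$ and choose the other $2\ell-1$ vertices in order along the rest of the walk. Each contributes weight at most $2n$, so $\rho_t\le C\sqrt d/n$.

For $t=1$, let $N_h$ be the largest number of $h$-step routes between two vertices that use the layers $2,\dots,h+1$ in order. Then $N_1\le1$. Given the earlier layers, each count for $h+1$ steps is a sum of independent variables in $[0,N_h]$ with total mean at most $p(2np)^h$. By (F2) and a union bound, $N_{h+1}\le C(p(np)^h+\Lambda N_h)$. Therefore $N_{2\ell-1}\le C\Lambda^{2\ell-2}(1+(np)^{2\ell-1}/n)$, and

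$$\kappa_1\le\sqrt d\,(np)^{-2\ell}N_{2\ell-1}\le C\Lambda^{2\ell-2}\sqrt d/(nD).$$

Applying (F2) to the first layer gives $\rho_1\le2\rho_2+C\Lambda\kappa_1\le C\sqrt d/n$. This proves (9).

We always have $\kappa_t,\rho_t\le\sqrt d\,p^{-2\ell}\le\sqrt d\,n^{2\ell}$. So (9) implies

$$n\sqrt{rd\Lambda}\ \mathbb E\sqrt{\kappa_t\rho_t}\le C\sqrt\varepsilon.\tag{10}$$

*Step 3: revealing one layer.* Put $\Phi_t(\Delta)=\sum_e\pi_t(e)\|\Delta_e\|_2^2/d$ and $\psi_g(\Delta)=\sum_ea_t(g,e)\|\Delta_e\|_2^2/d$. Then $\Phi_{t+1}-\Phi_t=\sum_g(1-\delta_g^t/p)\psi_g$. Conditionally on the layers $u>t$, symmetrization gives

$$\mathbb E\sup_{\mathbb D}(\Phi_{t+1}-\Phi_t)\le C\,\mathbb E\sup_{\mathbb D}\sum_g\xi_g\delta^t_g\psi_g/p,$$

where the $\xi_g$ are independent standard Gaussians. Tubes of tensors in $\mathbb D$ have norm at most $2\sqrt d$. By Cauchy–Schwarz,

$$\sum_g\frac{\delta_g^t}{p^2}\big(\psi_g(\Delta)-\psi_g(\Delta')\big)^2\le\frac{16\kappa_t}d\sum_e\pi_t(e)\|\Delta_e-\Delta'_e\|_2^2.$$

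The right side is the squared increment of $4\sqrt{\kappa_t/d}\,\langle\mathcal Z,\Delta\rangle$, where $\mathcal Z$ has independent tubes $\mathcal N(0,\pi_t(e)I_d)$. Apply (F3), the inequality $\langle\mathcal Z,\Delta\rangle\le\|\mathcal Z\|_{\rm sp}\|\Delta\|_\star$, (F1) and (10). This yields

$$\mathbb E\sup_{\mathbb D}(\Phi_{t+1}-\Phi_t)\le C\sqrt\varepsilon.\tag{11}$$

*Step 4: using the constraints.* On $\mathfrak G$, each $e\in\hat\Omega$ satisfies $\|\mathcal E_e-\Delta_e\|_2^2\le\|\mathcal E_e\|_2^2+2b^2\sqrt d$. Hence

$$\Phi_1(\Delta)\le\frac2d\sup_{\Delta'\in\mathbb D}\sum_e\pi_1(e)\langle\mathcal E_e,\Delta'_e\rangle+\frac{2b^2}{\sqrt d}\sum_e\pi_1(e).$$

Both terms are nonnegative. Since $\pi_1\le\kappa_1$, the row and column sums of $\pi_1^2$ are at most $\kappa_1\rho_1$. By (F1) and (10), the first term has mean at most $C\sqrt\varepsilon$. The second has mean at most $2b^2/\sqrt d$. Finally, add (11) over $t$ and note that $\Phi_{2\ell+1}(\Delta)=\|\Delta_H\|_F^2/(n^2d)$. ∎

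### A.3. Proof of Theorem 2

We have $\tilde L^*_k=\tilde P_k\tilde Q_k/\sqrt r$. For $0\le k\le d/2$, the factors are independent real or complex standard Gaussian matrices. Every entry of $\tilde L_k^*$ has $L^m$ norm at most $Cm$. So, for large $C_0$, no edge is spiky with probability at least $1-1/n$.

For a $2\ell$-cycle, each product in Definition 2 has mean $r^{-\ell}\operatorname{tr}I_r=r^{1-\ell}$. By Hölder's inequality its $L^m$ norm is at most $(Cm)^{2\ell}$. After pairing $k$ with $d-k$, the Marcinkiewicz–Zygmund inequality gives

$$\|\Gamma_\omega(\mathcal L^*)-r^{1-\ell}\|_{L^m}\le Cm^{2\ell+1/2}/\sqrt d.$$

Take $m=C\Lambda$ and apply Markov's inequality and a union bound. By the condition on $d$, every $2\ell$-cycle is good with probability at least $1-1/n$.

By Lemma 3, it remains to join the two ends of each edge by a clean path of length $2\ell-1$. The expected number of such paths is $\mu\ge c(nq)^{2\ell-1}/n$. Two distinct paths with $h\ge1$ common edges have at least $h$ common internal vertices. The denominator in (F4) is therefore at most $\mu+C\mu^2/(nq)$. The failure probability for one edge is at most $e^{-c\min\{\mu,nq\}}\le n^{-3}$, and a union bound finishes the proof. ∎

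## Appendix B. Proof of Theorem 3

**Part (I).** We may assume $nq\ge rd$. Discretizing rank-$r$ factorizations of the Fourier slices gives a $1$-net $\mathbb B\subset\mathbb A$ in Frobenius norm with $\log|\mathbb B|\le u:=Cnrd\Lambda$. Call an edge set $F$ *regular* if $|F|\le2qn^2$ and, for all $\mathcal L,\mathcal L'\in\mathbb B$,

$$\big|\langle q^{-1}\mathcal L_F-\mathcal L,\ \mathcal L-\mathcal L'\rangle\big|\le\tfrac18\|\mathcal L-\mathcal L'\|_F^2+Cud/q.\tag{12}$$

For $F=\Omega$, the inner product is a sum of independent centered terms. They are bounded by $2d/q$ and have total variance at most $d\|\mathcal L-\mathcal L'\|_F^2/q$. By Bernstein's inequality and a union bound, $\Omega$ is regular except with probability $e^{-u}+e^{-qn^2/3}\le C/d$.

Let $(\hat{\mathcal L},F)$ minimize $\|\mathcal Y-\mathcal L_F\|_F$ over $\mathcal L\in\mathbb B$ and regular $F$. (Return $0$ if no set is regular.) Condition on a regular $\Omega$. Let $\mathcal L^\circ$ be a net point nearest to $\mathcal L^*$, and put $\mathcal R=\hat{\mathcal L}_F-\mathcal L^\circ_\Omega$. Optimality gives

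$$\|\mathcal R\|_F^2\le2\langle\mathcal Y-\mathcal L^*_\Omega,\mathcal R\rangle+2\|\mathcal R\|_F.$$

The tensor $\mathcal Y-\mathcal L^*_\Omega$ is $2$-sub-Gaussian, and $\mathcal R$ takes at most $\exp(u+Cqn^2\Lambda)$ values. Hence $\mathbb E\|\mathcal R\|_F^2\le C(u+qn^2\Lambda)$.

Put $\Delta=\hat{\mathcal L}-\mathcal L^\circ$. Applying (12) to both orderings of the pair $(\hat{\mathcal L},\mathcal L^\circ)$ gives

$$\tfrac34\|\Delta\|_F^2\le q^{-1}\langle\mathcal R,\Delta\rangle+Cud/q,\qquad\|\Delta_{F\cup\Omega}\|_F^2\le\tfrac52q\|\Delta\|_F^2+Cud.$$

Since $\mathcal R$ is supported on $F\cup\Omega$, Cauchy–Schwarz yields $\|\Delta\|_F^2\le C(\|\mathcal R\|_F^2+ud)/q$. Take expectations and divide by $n^2d$.

**Parts (II) and (III).** Use standard Gaussian outliers. For $x\in\{\pm1\}^{r\times n\times d}$ and $s\le1$, the tensor $\mathcal L(i,j,k)=\sqrt s\,x(i\bmod r,j,k)$ lies in $\mathbb A$. The Varshamov–Gilbert bound gives $e^{cnrd}$ such tensors with pairwise squared distances at least $csn^2d$.

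Bound the Kullback–Leibler divergence of each tube, or each entry, from pure Gaussian noise by its chi-square divergence. The total is at most $n^2q^2(e^{sd}-1)$ in the tube-wise model and $n^2dq^2(e^s-1)$ in the element-wise model. Fano's inequality with $s=1/d$ gives $\mathsf M_{\rm tube}\ge c/d$. With $s=1$ it gives (III).

For the remaining term, let $h=\lfloor1/(2q)\rfloor$ and $m=\lfloor d/2\rfloor+1$. Take $\min\{mr,\lfloor n/h\rfloor\}$ disjoint groups of $h$ rows. Give each group a frequency $k\in\{0,\dots,m-1\}$, using each frequency at most $r$ times. On each group and column, let all $h$ tubes equal $\pm(\cos(2\pi kt/d))_{t}$, with one independent random sign. Let all other rows vanish.

This tensor lies in $\mathbb A$, and its nonzero tubes have squared norm at least $d/2$. Each sign meets no clean tube with probability $(1-q)^h\ge1/2$. The Bayes risk is therefore at least $c\min\{1,rd/(nq)\}$. ∎

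## Appendix C. Proof of Theorem 4

### C.1. The hard instance

Set

$$s=\frac{\min\{1,\ r^{1-1/\ell}d^{-1/(2\ell)}\}}{64K^4},\qquad\theta=\sqrt{s/r}.$$

Let $h_0,\dots,h_{m-1}\in\mathbb R^d$ be the normalized cosine vectors, where $m=\lfloor d/2\rfloor+1$. They are orthonormal. For each row or column vertex $v$ and each $k$, draw an independent uniform $x_v^k\in\{\pm1\}^r$. Put

$$u_k(i,j)=\theta\langle x_i^k,x_j^k\rangle,\qquad\mathcal L^*_e=\sum_ku_k(e)h_k,\qquad X_e=\mathcal L_e^*+\mathcal E_e.$$

Every Fourier slice of $\mathcal L^*$ has rank at most $r$, and each tube is $\sqrt s$-sub-Gaussian. Thus $\mathbb P[\mathcal L^*\notin\mathbb A]\le2n^2de^{-1/(2s)}\le1/(nd)$.

All $X_e$ have the same law $\nu$, which is $\sqrt2$-sub-Gaussian. Let the outliers $O_e$ be i.i.d. with law $\nu$. In this appendix $X_S$ denotes the family $(X_e)_{e\in S}$, and $p_S$ denotes its density.

### C.2. Edges outside short cycles look like outliers

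Call a graph cycle *short* if its length is at most $2\ell-2$. A pair $(A,B)$ of disjoint edge sets is *loose* if no short cycle in $A\cup B$ uses an edge of $B$.

**Definition 4.** Let $|T|\le K$, and let $A\subset T$ be a possibly empty union of short cycles. A density $\mu$ for tubes indexed by $T$ is *admissible with core $A$* if

$$\mu=p_A\prod_t\frac{p_{A_t\cup B_t}}{p_{A_t}},$$

where the $B_t$ partition $T\setminus A$, each $A_t\subset A$, and each pair $(A_t,B_t)$ is loose.

The density $p_T$ is admissible, with the union of all short cycles of $T$ as its core.

**Lemma 5.** *If $\mu$ is admissible with core $A$, then its likelihood ratio with respect to $p_A\otimes\nu^{T\setminus A}$ has $L^2$ norm at most $2$ under that law.*

*Proof.* Extend $(h_k)$ to an orthonormal basis. All the laws factor over the $d$ coordinates in this basis, and the added coordinates have likelihood ratio one. Fix $k<m$ and let $y=(y_e)$ collect the $k$th coordinates.

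Consider a loose pair $(A',B')$ within $T$. Let $z_{(i,j)}=x_ix_j$, with independent uniform signs $x_v$. Let $z'$ agree with $z$ on $A'$ and consist of fresh independent signs on $B'$. All moments of $z$ and $z'$ equal $0$ or $1$, and those of odd degree vanish.

A moment can differ between $z$ and $z'$ only if the edges with odd exponent meet $B'$ and form a graph with all degrees even. That graph contains a cycle through an edge of $B'$. So the moments agree in all degrees below $2\ell$.

For complex $w=(w_e)_{e\in A'\cup B'}$, let $\Psi(w)=\mathbb E\exp(\theta\sum_ew_ez_e)$, and define $\Psi'$ from $z'$ in the same way. Put $W=\sum_e|w_e|$ and $a^2=1/(16K^3)\ge s$. The power series give

$$|\Psi|,|\Psi'|\le\cosh(\theta W),\qquad|\Psi-\Psi'|\le(\theta/a)^{2\ell}\cosh(aW).$$

Since $\cosh x\le e^{x^2/2}$,

$$|\Psi^r-\Psi'^r|\le r(\theta/a)^{2\ell}e^{a^2W^2}\le\frac{e^{a^2W^2}}{16K\sqrt d}.\tag{13}$$

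The last step uses $r(\theta/a)^{2\ell}\le(4K)^{-\ell}d^{-1/2}$.

Let $P$ and $P'$ be the densities of the $k$th coordinates under $p_{A'\cup B'}$ and $p_{A'}\otimes\nu^{B'}$, relative to the standard Gaussian measure. Each has the form $\mathbb E\exp\sum_e(y_eu_e-u_e^2/2)$, with $\mathbb Eu_e=0$ and $\mathbb Eu_e^2=s$. Jensen's inequality gives $P'\ge e^{-Ks/2}\ge1/2$.

For a standard Gaussian vector $\xi$, we also have $P(y)=\mathbb E\Psi(y+\mathrm i\xi)^r$ and $P'(y)=\mathbb E\Psi'(y+\mathrm i\xi)^r$. Here $W^2\le K(\|y\|_2^2+\|\xi\|_2^2)$ and $\mathbb Ee^{\|\xi\|_2^2/(16K^2)}\le2$. So (13) gives

$$|P/P'-1|\le\frac1{4K\sqrt d}\,e^{\|y\|_2^2/(16K^2)}.$$

The likelihood ratio $R$ of $\mu$ in coordinate $k$ is a product of at most $K$ such quotients. Hence $|R-1|\le\frac1{2\sqrt d}e^{\|y\|_2^2/(16K)}$. Under the reference law each $y_e$ is $\sqrt2$-sub-Gaussian, so convexity gives

$$\mathbb Ee^{\|y\|_2^2/(8K)}\le\max_e\mathbb Ee^{y_e^2/8}\le\sqrt2.$$

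As $\mathbb ER=1$, it follows that $\mathbb ER^2\le1+1/d$. The product over the $m\le d$ coordinates is less than $4$. ∎

### C.3. An orthogonal expansion

Fix an edge $(i_0,j_0)$ and an index $k$, and put $\vartheta=u_k(i_0,j_0)$. Then $\mathbb E\vartheta^2=s$ and $|\vartheta|\le\sqrt{rs}$. We will show that every $f$ of tube degree at most $K$ satisfies

$$|\mathbb E[\vartheta f]|\le\tfrac23\sqrt{s\,\mathbb Ef^2}.\tag{14}$$

By continuity we may assume that $f=\sum_{|S|\le K}f_S$, where $f_S$ is bounded and depends only on the tubes in $S$. By the Hoeffding decomposition, we may also assume that each $f_S$ integrates to zero against $\nu$ in each argument. Set $f_S=0$ for $|S|>K$, and define

$$F_T(y_T;X)=\sum_{S\supset T}q^{|S\setminus T|}f_S(y_T,X_{S\setminus T}).$$

Let $\delta_e=\mathbf 1\{e\in\Omega\}$. Any function $\phi$ of one tube satisfies

$$\phi(\mathcal Y_e)=q\phi(X_e)+(\delta_e-q)\phi(X_e)+(1-\delta_e)\phi(O_e).$$

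Applying this in every argument gives

$$f=\sum_{A\cap B=\emptyset}\ \prod_{e\in A}(\delta_e-q)\prod_{e\in B}(1-\delta_e)\ F_{A\cup B}(X_A,O_B;X).\tag{15}$$

The summands are orthogonal. If $B\ne B'$, integrate over $O_e$ for some $e\in B\triangle B'$. If $B=B'$ and $A\ne A'$, integrate over $\delta_e$ for some $e\in A\triangle A'$. Write $\varphi_{A,B}^2=\mathbb EF_{A\cup B}(X_A,O_B;X)^2$. Since $q\le1/2$,

$$\mathbb Ef^2\ge\sum_{A\cap B=\emptyset}2^{-|A|-|B|}q^{|A|}\varphi_{A,B}^2.\tag{16}$$

### C.4. Reduction to connected graphs

Call an edge set *rooted* if it is connected and touches both $i_0$ and $j_0$. For rooted $T$ with $|T|\le K$, define

$$g_T(y_T)=\sum_{U\text{ vertex-disjoint from }T}q^{|U|}\,\mathbb Ef_{T\cup U}(y_T,X_U),\qquad N_T=\max_{\mu\text{ admissible on }T}\mathbb E_\mu|g_T|.$$

For larger $T$, both quantities are set to zero.

By (15), $\mathbb E[\vartheta f]=\sum_Sq^{|S|}\mathbb E[\vartheta f_S(X_S)]$. Suppose that $S$ does not connect $i_0$ to $j_0$. Negating all latent vectors on the component of $i_0$ preserves $X_S$ and negates $\vartheta$, so this term vanishes. Every other $S$ splits into a rooted component and a vertex-disjoint remainder, whose tubes are independent of that component and of $\vartheta$. Since $p_T$ is admissible,

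$$|\mathbb E[\vartheta f]|=\Big|\sum_{T\text{ rooted}}q^{|T|}\mathbb E[\vartheta g_T(X_T)]\Big|\le\sqrt{rs}\sum_{T\text{ rooted}}q^{|T|}N_T.\tag{17}$$

For rooted $T$ and $A\subset T$, the same splitting gives

$$g_T(y_T)=\mathbb E[F_T(y_T;X)\mid X_A=y_A]-\sum_{\substack{S\supsetneq T\\S\text{ rooted}}}q^{|S\setminus T|}\,\mathbb E[g_S(y_T,X_{S\setminus T})\mid X_A=y_A].\tag{18}$$

Draw $y_T$ from an admissible $\mu$ with core $A$. Under $p_A\otimes\nu^{T\setminus A}$, the first term of (18) has $L^2$ norm at most $\varphi_{A,T\setminus A}$, by Jensen's inequality. By Lemma 5 and Cauchy–Schwarz, its mean absolute value under $\mu$ is at most $2\varphi_{A,T\setminus A}$.

For a term with $|S|\le K$, put $U=S\setminus T$. The arguments of $g_S$ have joint density $\mu\,p_{A\cup U}/p_A$. Let $A'\supset A$ be the union of all short cycles in $A\cup U$, and let $B'=U\setminus A'$. This density equals

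$$p_{A'}\cdot\frac{p_{A'\cup B'}}{p_{A'}}\cdot\prod_t\frac{p_{A_t\cup B_t}}{p_{A_t}}.$$

The pair $(A',B')$ is loose, so the density is admissible on $S$ with core $A'$. Therefore (18) implies

$$q^{|T|}N_T\le2q^{|T|}\sum_A\varphi_{A,T\setminus A}+\sum_{\substack{S\supsetneq T\\S\text{ rooted}}}q^{|S|}N_S,$$

where $A$ ranges over the unions of short cycles in $T$.

Iterate this inequality. At most $K^{|S|}$ strictly increasing chains of nonempty sets end at $S$, because a chain is determined by the step at which each edge enters. Hence

$$\sum_{T\text{ rooted}}q^{|T|}N_T\le2\sum_{(S,A)}(Kq)^{|S|}\varphi_{A,S\setminus A}\le2\sqrt{Z\,\mathbb Ef^2},\tag{19}$$

where

$$Z=\sum_{(S,A)}(2K^2)^{|S|}q^{|A|+2|S\setminus A|}.$$

These sums range over rooted $S$ with $|S|\le K$ and unions of short cycles $A\subset S$. The last step of (19) is Cauchy–Schwarz together with (16).

### C.5. Counting

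Put $\chi=1-1/(2\ell-2)$ and $\eta=qn^\chi$. The hypothesis says that $\eta\le1/(80K^4)$. Since $\chi\ge1/2$, we also have $nq^2\le\eta^2\le\eta$.

Build $A$ by adding its short cycles one at a time. A cycle with $a\ge1$ new edges increases the size of a spanning forest by at most $a-1\le\chi a$. If $S$ has $v$ vertices, connectivity therefore gives $v-1\le\chi|A|+|S\setminus A|$. It follows that

$$n^{v-1}q^{|A|+2|S\setminus A|}\le\eta^{|S|}.$$

There are at most $(2n)^{v-2}K^{2j}$ rooted sets with $j\le K$ edges and $v$ vertices, where $2\le v\le j+1$. Each has at most $2^j$ choices of $A$. Summing over $v$ and $j$,

$$Z\le\frac1n\sum_{j\ge1}(8K^4\eta)^j\le\frac1{9n}.$$

Together with (17), (19) and $r\le n$, this proves (14).

By (14), $\mathbb E(f-\vartheta)^2\ge s-\frac49s\ge s/2$. Apply this to $f=\langle\hat{\mathcal L}_e,h_k\rangle$ for every edge $e$ and every $k<m$. Bessel's inequality gives $\operatorname{MSE}(\hat{\mathcal L})\ge ms/(2d)\ge s/4$, as claimed. ∎
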